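\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sset}{\mathcal{S}}

\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[lem]{Remark}
\newtheorem{definition}{Definition}

\title{Classifying Hard Infection Caps in the Ross-Macdonald Model\\ via a Linear Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Esterhuizen, Aschenbruck, L\'evine and Streif used the theory of barriers to classify the two-dimensional Ross-Macdonald model, with bounded fumigation and caps on infected humans and mosquitoes, as comfortable, comfortable-viable, viable or desperate. We give an elementary proof of this classification over their whole parameter range. Replacing one factor of the model's only nonlinear state term by its cap gives a linear lower bound for the dynamics, and the determinant of this bound is exactly the threshold in the classification. No minimum principle, comparison theorem or stability result is needed. The printed conditions require three corrections, which we make and justify by counterexamples.
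\end{abstract}

\noindent\emph{Keywords:} Ross-Macdonald Model, Infection Cap, Admissible Set, Maximal Robust Positively Invariant Set (MRPI), Linear Lyapunov Function

\section{Introduction}

An intervention that eventually controls an epidemic may still allow an intolerable peak on the way. This motivates treating a cap on the infected population as a state constraint. Two sets of initial states then matter: the \emph{admissible set} (or viability kernel), from which some intervention respects the caps forever, and the \emph{maximal robust positively invariant set} (MRPI), from which every intervention does. The first question about either set is whether it contains all states below the caps, only the disease-free state, or something in between.

\citet{DS} studied this question for the admissible set of the Ross-Macdonald model with a cap on humans only. To show that a low cap cannot be maintained, they combine a comparison theorem for quasi-monotone systems with the global stability of the endemic equilibrium, for which they appeal to the Poincar\'e-Bendixson theorem and the Bendixson-Dulac criterion. For intermediate caps they construct the boundary of the set as the solution of a differential equation.

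\citet{EALS} added a cap on mosquitoes and treated the MRPI as well. Their main result, Proposition~8, classifies the system into four cases by inequalities on its parameters. The argument rests on the minimum/maximum principle for barriers of \citet{DL} and \citet{EAS}, and on three lemmas about candidate barrier curves and their end points.

In this paper we derive the classification directly from the definitions. Our contributions are as follows:
\begin{itemize}
\item We show that each threshold in the classification is the determinant of a $2\times2$ matrix that bounds the vector field from below on the whole constraint set, with equality along one edge. The inequality settles one side of the threshold, and the equality settles the other.
\item We treat both sets and both caps with one argument, which includes vanishing rates, caps equal to one, and equality in the thresholds. The only fact we use about differential equations is the existence and uniqueness of solutions.
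\item We correct three points in the statement of \citet[Proposition~8]{EALS}: one inequality is misidentified, one equivalence should be an ``or'', and the threshold inequalities should be non-strict.
\end{itemize}

The ingredients are familiar. Invariant rectangles are a standard tool for monotone systems, see \citet{MGW}. Linear functions of the infected compartments have long been used to study the disease-free equilibrium, see \citet{LY} and \citet{SV}. What we add is the choice of a linear bound that is sharp for the capped problem. Our subject is the classification: we neither use nor reprove the general barrier theorem, and we do not construct the curved parts of the boundaries, as \citet{DS} and \citet{EALS} do.

Section~\ref{sec:sets} defines the two sets. Section~\ref{sec:RM} contains the proof, followed by the comparison with the printed statement. Section~\ref{sec:example} revisits a dengue example, Section~\ref{sec:management} records two practical consequences, and Section~\ref{sec:conclusion} concludes.

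\section{Summary of the Set-Based Framework}\label{sec:sets}

Consider a system $\dot x=f(x,u)$ with $f$ polynomial and with a constraint set $G$. The inputs form the set $\U$ of Lebesgue measurable functions $u:[0,\infty[\,\to[u_{\min},u_{\max}]$. We write $x^{(u,x_0)}$ for the unique maximal absolutely continuous solution with input $u$ and $x(0)=x_0$. Relations involving derivatives hold almost everywhere, and inequalities between vectors are componentwise.

\begin{definition}
The \emph{admissible set} and the \emph{MRPI} are, respectively,
\begin{align*}
\A&\triangleq\{x_0\in G:\ \exists u\in\U,\ x^{(u,x_0)}(t)\in G\ \ \forall t\ge0\},\\
\M&\triangleq\{x_0\in G:\ \forall u\in\U,\ x^{(u,x_0)}(t)\in G\ \ \forall t\ge0\}.
\end{align*}
\end{definition}

Clearly $\M\subseteq\A\subseteq G$. To treat the two sets together, throughout the paper we let
\[
(\Sset,v)\quad\text{stand for either}\quad(\A,u_{\max})\quad\text{or}\quad(\M,u_{\min}).
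\]
Both pairs have the following properties:
\begin{itemize}
\item[(S1)] If $x^{(u,x_0)}$ remains in $G$ for every $u\in\U$ with $u\ge v$, then $x_0\in\Sset$.
\item[(S2)] If $x_0\in\Sset$, then $x^{(u,x_0)}$ remains in $G$ for some $u\in\U$ with $u\le v$.
\end{itemize}
Indeed, (S1) for $\M$ and (S2) for $\A$ restate the definitions, and the other two statements follow by taking $u\equiv v$.

\section{Analysis of the Ross-Macdonald Model}\label{sec:RM}

\subsection{The constrained model}

Let $x_1$ and $x_2$ be the infected proportions of mosquitoes and humans. The model is
\begin{equation}\label{eq:RM}
\begin{split}
\dot x_1&=f_1(x,u)\triangleq A_mx_2(1-x_1)-ux_1,\\
\dot x_2&=f_2(x,u)\triangleq A_hx_1(1-x_2)-\gamma x_2,
\end{split}
\end{equation}
with transmission rates $A_m$ and $A_h$, human recovery rate $\gamma$, and mosquito mortality $u$, which includes fumigation. For $z\ge0$ write $[0,z]\triangleq[0,z_1]\times[0,z_2]$. The constraint set is $G\triangleq[0,\bar x]$, where $\bar x_1$ and $\bar x_2$ are the caps. Our standing assumptions are those of \citet{EALS}:
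\begin{equation}\label{eq:ass}
A_m,A_h,\gamma\ge0,\qquad 0<u_{\min}<u_{\max},\qquad 0<\bar x_1,\bar x_2\le1.
\end{equation}
The origin is an equilibrium for every input, so $0\in\Sset$. We call $\Sset$ \emph{nontrivial} if it is neither $\{0\}$ nor $G$.

The classification is expressed by the signs of four numbers:
\begin{align*}
T_1(v)&\triangleq f_1(\bar x,v), & D_1(v)&\triangleq A_h(A_m+v)\bar x_1+\gamma v-A_mA_h,\\
T_2(v)&\triangleq f_2(\bar x,v), & D_2(v)&\triangleq A_m(A_h+\gamma)\bar x_2+\gamma v-A_mA_h.
\end{align*}
Note that $T_2$ does not depend on $v$. Given $i\in\{1,2\}$, we always denote the other index by $j$.

\subsection{Invariant rectangles}

The first lemma is standard; compare \citet{MGW} and \citet[Proposition~8]{DS}. We include its proof.

\begin{lem}\label{lem:box}
If $z\in G$ and $f(z,v)\le0$, then $[0,z]$ is positively invariant under every $u\in\U$ with $u\ge v$. In particular, $[0,z]\subseteq\Sset$.
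\end{lem}

\begin{proof}
On $G$, the function $f_i$ is nondecreasing in $x_j$ and nonincreasing in $u$. Hence, for $x\in[0,z]$ and $u\ge v$,
\[
x_i=z_i\ \Rightarrow\ f_i(x,u)\le f_i(z,v)\le0,\qquad\text{while}\qquad x_i=0\ \Rightarrow\ f_i(x,u)\ge0 .
\]
Let $\pi$ be the nearest-point projection onto $[0,z]$, and solve the globally Lipschitz equation $\dot y=f(\pi(y),u(t))$ from any $y(0)\in[0,z]$. Then $\dot y_i\le0$ whenever $y_i>z_i$, and $\dot y_i\ge0$ whenever $y_i<0$, so $y$ never leaves $[0,z]$. Thus $\pi(y)=y$, and $y$ is the solution of \eqref{eq:RM}. The inclusion follows from (S1).
\end{proof}

\subsection{A linear bound}

Fix $i\in\{1,2\}$. In \eqref{eq:RM}, replace $u$ by $v$ and the product $x_1x_2$ by $\bar x_ix_j$. The result is the linear vector field $L_ix$, where
\[
L_1\triangleq\begin{pmatrix}-v&A_m(1-\bar x_1)\\ A_h&-(A_h\bar x_1+\gamma)\end{pmatrix},\qquad
L_2\triangleq\begin{pmatrix}-(A_m\bar x_2+v)&A_m\\ A_h(1-\bar x_2)&-\gamma\end{pmatrix}.
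\]
Expanding the determinants gives $\det L_i=D_i(v)$. Both replaced quantities enter \eqref{eq:RM} with a minus sign, so
\begin{equation}\label{eq:bound}
f(x,u)\ge L_ix\quad\text{for }x\in G,\ u\le v,\qquad\text{with equality if }x_i=\bar x_i,\ u=v.
\end{equation}
Write $L_i=\left(\begin{smallmatrix}-a&b\\ c&-d\end{smallmatrix}\right)$, where $a,b,c,d\ge0$, and let $w\triangleq(c+d,\,a+b)^T$. Both entries of $w^TL_i$ equal $bc-ad$, that is,
\begin{equation}\label{eq:key}
w^TL_ix=-D_i(v)\,(x_1+x_2).
\end{equation}
The next two lemmas apply this identity to the two signs of $D_i(v)$.

\begin{lem}\label{lem:neg}
If $D_i(v)<0$, then $\Sset=\{0\}$.
\end{lem}

\begin{proof}
Here $bc>ad\ge0$, so $w_1,w_2>0$. Put $\kappa\triangleq-D_i(v)/\max\{w_1,w_2\}>0$. Let $x_0\in\Sset$, and let $x$ be a solution provided by (S2). By \eqref{eq:bound} and \eqref{eq:key},
\[
\frac{d}{dt}\,w^Tx\ \ge\ -D_i(v)(x_1+x_2)\ \ge\ \kappa\,w^Tx .
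\]
Therefore
\begin{equation}\label{eq:growth}
e^{\kappa t}\,w^Tx_0\le w^Tx(t)\le w^T\bar x
\end{equation}
for all $t\ge0$, which forces $x_0=0$.
\end{proof}

\begin{lem}\label{lem:pos}
If $T_i(v)>0$ and $D_i(v)\ge0$, then $\Sset$ is nontrivial.
\end{lem}

\begin{proof}
A solution that starts at $\bar x$ with $u\le v$ has $\dot x_i\ge f_i(x,v)>0$ for small $t$, so it leaves $G$. By (S2), $\Sset\ne G$.

On the edge $\{x\in G:x_i=\bar x_i\}$, the function $f_i(\cdot,v)$ is nonpositive at the end $x_j=0$ and positive at the end $\bar x$. It therefore vanishes at some point $z$ of this edge, and $z\neq0$. Since $(L_i\bar x)_i=T_i(v)>0$, the $i$-th row of $L_i$ is nonzero, which means that $w_j>0$. By \eqref{eq:key} and the equality case of \eqref{eq:bound},
\[
w_jf_j(z,v)=w^Tf(z,v)=-D_i(v)(z_1+z_2)\le0 .
\]
Thus $f(z,v)\le0$, and Lemma~\ref{lem:box} gives $z\in\Sset$.
\end{proof}

\begin{rem}
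The point $z$ is the point of ultimate tangentiality of \citet{EALS}. The sign of $f_j(z,v)$ also appears in the proof of their Lemma~2 and in that of \citet[Lemma~10]{DS}, where it serves to start a boundary curve. For the classification, the rectangle below $z$ is enough. For $\Sset=\A$, $i=2$ and $\bar x_1=1$, Lemma~\ref{lem:neg} recovers \citet[Proposition~7]{DS}, which is proved there by comparison and global stability.
\end{rem}

\subsection{Characterisation of the sets}

\begin{prop}\label{prop:main}
Consider \eqref{eq:RM} under \eqref{eq:ass}, and let $(\Sset,v)$ be $(\A,u_{\max})$ or $(\M,u_{\min})$. Then:
\begin{itemize}
\item[(a)] $\Sset=G$ $\Leftrightarrow$ $T_1(v)\le0$ and $T_2(v)\le0$.
\item[(b)] $\Sset$ is nontrivial $\Leftrightarrow$ for some $i$, $T_i(v)>0$ and $D_i(v)\ge0$.
\item[(c)] $\Sset=\{0\}$ $\Leftrightarrow$ for some $i$, $T_i(v)>0$ and $D_i(v)<0$.
\end{itemize}
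Moreover, $\Sset=\{0\}$ if and only if $\min_iD_i(v)<0$.
\end{prop}

\begin{proof}
The implications from right to left are, in order, Lemma~\ref{lem:box} with $z=\bar x$, Lemma~\ref{lem:pos} and Lemma~\ref{lem:neg}. The three conditions on the right cover all possibilities, and the three on the left are mutually exclusive, so the converses hold too. The last assertion follows from (c) and Lemma~\ref{lem:neg}.
\end{proof}

It remains to attach the names used by \citet{EALS}.

\begin{definition}\label{def:cases}
The system is \emph{comfortable} if $\M=\A=G$, \emph{comfortable-viable} if $\M$ is nontrivial, \emph{viable} if $\A$ is nontrivial, and \emph{desperate} if $\M=\A=\{0\}$.
\end{definition}

\begin{cor}[{\citealp[Proposition~8]{EALS}, corrected}]\label{cor:cases}
Under \eqref{eq:ass}, the system \eqref{eq:RM} is:
\begin{itemize}
\item comfortable $\Leftrightarrow$ $T_1(u_{\min})\le0$ and $T_2\le0$;
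\item comfortable-viable $\Leftrightarrow$ for some $i$, $T_i(u_{\min})>0$ and $D_i(u_{\min})\ge0$;
\item viable $\Leftrightarrow$ for some $i$, $T_i(u_{\max})>0$ and $D_i(u_{\max})\ge0$;
\item desperate $\Leftrightarrow$ for some $i$, $T_i(u_{\max})>0$ and $D_i(u_{\max})<0$.
\end{itemize}
Furthermore, $\M=\{0\}\ne\A$ if and only if $\min_iD_i(u_{\min})<0\le\min_iD_i(u_{\max})$.
\end{cor}

\begin{proof}
Since $\{0\}\subseteq\M\subseteq\A\subseteq G$, comfortable means $\M=G$ and desperate means $\A=\{0\}$. Now apply Proposition~\ref{prop:main}.
\end{proof}

\begin{rem}
Definition~\ref{def:cases} gives the two middle terms the meanings that they have in the introduction of \citet{EALS} and in the proof of their Proposition~8. Their Definition~4 instead reserves ``viable'' for $\M=\{0\}\ne\A$, which is the case covered by the last sentence of the corollary. Because Proposition~\ref{prop:main} decides each set separately, it also covers any other convention. For instance, both sets are nontrivial exactly when the second and third conditions of the corollary hold together.
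\end{rem}

\subsection{Comparison with the printed statement}\label{sec:compare}

We write (E$n$) for inequality ($n$) of \citet{EALS}. After clearing denominators, these inequalities read:
\begin{center}
\begin{tabular}{llll}
(E12) $T_1(u_{\min})>0$, & (E13) $T_1(u_{\max})>0$, & (E15) $T_2>0$, & \\[2pt]
(E17) $D_1(u_{\max})>0$, & (E18) $D_1(u_{\min})>0$, & (E19) $D_2(u_{\max})>0$, & (E20) $D_2(u_{\min})>0$.
\end{tabular}
\end{center}
The four items of Corollary~\ref{cor:cases} are thus those of their Proposition~8, with three changes. The printed statement fails at each of these points, as the following examples with $A_m=A_h=2$, $\gamma=1$ and $[u_{\min},u_{\max}]=[1,2]$ show.

\begin{enumerate}
\item \emph{The comfortable case requires (E12) in place of (E13).} For $\bar x=(\frac25,\frac12)$ we have $T_1(2)=-\frac15$ and $T_2=-\frac1{10}$, so (E13) and (E15) both fail and the printed test reports a comfortable system. However, $T_1(1)=\frac15$, so the input $u\equiv1$ drives $\bar x$ out of $G$. This appears to be a misprint, as the original proof works with $u_{\min}$. By Proposition~\ref{prop:main}(a), the printed test characterises $\A=G$.

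\item \emph{The two conditions for the desperate case are alternatives.} They are printed as being equivalent. For $\bar x=(\frac12,\frac14)$ we have $T_2=\frac12$ and $D_2(2)=-\frac12$, so the condition with $i=2$ holds. The one with $i=1$ fails, because $T_1(2)=-\frac34$.

\item \emph{Equality must be allowed in (E17)--(E20).} For $\bar x=(\frac12,\frac13)$ we have $T_2=\frac13$ and $D_2(2)=0$, so (E15) holds, (E19) fails, and the printed test reports a desperate system. However, $(\frac14,\frac13)\in G$ is an equilibrium for $u\equiv2$, and so it belongs to $\A$.
\end{enumerate}

\section{Numerical Example}\label{sec:example}

For the 2013 dengue outbreak in Cali, \citet{EALS} take from \citet{DS} the values $A_m=0.076608$, $A_h=0.0722633$, $\gamma=0.1$, $u_{\min}=0.0333$ and $u_{\max}=0.05$. Each $D_i(v)$ then increases with $\bar x_i$. For $v=u_{\min}$ they vanish at $\bar x_1\approx0.2777$ and $\bar x_2\approx0.1672$, and for $v=u_{\max}$ at $\bar x_1\approx0.0586$ and $\bar x_2\approx0.0406$.

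Table~\ref{tab} applies Proposition~\ref{prop:main} to the four pairs of caps considered by \citet{EALS}. The rows agree with the comfortable, comfortable-viable, viable and desperate cases reported there. The last row is another instance of the second correction above.

\begin{table}[h]
\centering
\begin{tabular}{c|ccc|ccc}
 & \multicolumn{3}{c|}{$v=u_{\min}$} & \multicolumn{3}{c}{$v=u_{\max}$}\\
$(\bar x_1,\bar x_2)$ & $(T_1,T_2)$ & $(D_1,D_2)$ & $\M$ & $(T_1,T_2)$ & $(D_1,D_2)$ & $\A$\\ \hline
$(0.7,\,0.7)$   & $(-,-)$ & $(+,+)$ & $G$        & $(-,-)$ & $(+,+)$ & $G$\\
$(0.7,\,0.2)$   & $(-,+)$ & $(+,+)$ & nontrivial & $(-,+)$ & $(+,+)$ & nontrivial\\
$(0.15,\,0.2)$  & $(+,-)$ & $(-,+)$ & $\{0\}$    & $(+,-)$ & $(+,+)$ & nontrivial\\
$(0.15,\,0.04)$ & $(-,+)$ & $(-,-)$ & $\{0\}$    & $(-,+)$ & $(+,-)$ & $\{0\}$
\end{tabular}
\caption{Signs of $T_i(v)$ and $D_i(v)$ for the dengue parameters, and the resulting sets.}\label{tab}
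\end{table}

\section{Management of Epidemics with the Obtained Bounds}\label{sec:management}

The proof yields explicit information on both sides of the threshold.
\begin{itemize}
\item Suppose that $T_i(v)>0$ and $D_i(v)\ge0$. The point in the proof of Lemma~\ref{lem:pos} is
\[
z=\Big(\bar x_1,\ \frac{v\bar x_1}{A_m(1-\bar x_1)}\Big)\ \text{ if }i=1,\qquad
z=\Big(\frac{\gamma\bar x_2}{A_h(1-\bar x_2)},\ \bar x_2\Big)\ \text{ if }i=2,
\]
where the denominator is positive because $T_i(v)>0$. From any state in $[0,z]$, every $u\in\U$ with $u\ge v$ maintains both caps.
\item Suppose that $D_i(u_{\max})<0$, and form $w$ and $\kappa$ with $v=u_{\max}$. Then \eqref{eq:growth} holds for every $u\in\U$ for as long as the state remains in $G$. Starting from $x_0\in G\setminus\{0\}$, no strategy can maintain the caps beyond the time $\kappa^{-1}\ln(w^T\bar x/w^Tx_0)$.
\end{itemize}

\section{Conclusion}\label{sec:conclusion}

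We proved the classification of the capped Ross-Macdonald model, in corrected form, from the invariance of rectangles and the identity \eqref{eq:key}. When a cap is threatened at the corner of the constraint set, one determinant decides the outcome. If it is negative, a weighted sum of the two infected proportions grows exponentially from any nonzero state until a cap is broken. Otherwise, the rectangle below the tangent point is invariant.

\end{document}
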